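# Crowdsourcing with Colluding Adversaries and No Parametric Worker Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for crowdsourcing against a large colluding minority have relied on a parametric model of the honest workers or on verified labels. We show that neither is needed. Our honest workers are never worse than guessing, and their accuracy may otherwise depend on the task in any way. The adversaries may know the truth and collude, but do not see the honest responses. When every worker answers every task, it suffices that on each task the competent honest workers outnumber the adversaries by one. This threshold is sharp. Given enough tasks, our algorithm attains the worst-case error exponent of an oracle that knows who is honest, for any number of classes. It runs in polynomial time when the average honest advantage $\gamma$ is fixed. For binary labels we also treat sparse random assignments. For binary labels and honest workers that all have advantage $\gamma$, we show that error $\varepsilon\le\gamma$ can be reached at the optimal order of crowd size with complexity $(1/\gamma)^{O(\log(1/\varepsilon))}$, and we prove a matching statistical query lower bound.

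## 1. Introduction

Crowdsourcing rests on an observation of Condorcet: if independent voters are each somewhat better than chance, the error of their majority vote is exponentially small. This requires no model of the voters. Some tasks may be hard and others easy, and every worker may have a different field of expertise. But majority voting is fragile. If honest workers are right 60% of the time, a coalition of just over one sixth of a large crowd can overturn it.

Kleindessner & Awasthi (2018) showed that comparing responses across tasks allows one to withstand a coalition of almost half of the crowd. Their method estimates all error probabilities, provided that $n/2+2$ of the $n$ workers are better than chance and follow the one-coin version of the model of Dawid & Skene (1979). Each of these workers must thus have exactly the same error probability on every task. The method depends on the resulting equations for agreement probabilities, which fail as soon as tasks differ in difficulty. The authors asked whether the reliable workers can be allowed task-dependent error probabilities, and whether more than two classes can be handled.

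In this paper we give up the parametric model altogether. Honest workers only have to be at least as good as guessing, and the set of those who are better than guessing may change from task to task. We find the exact number of competent honest workers per task that is needed to defeat $t$ adversaries who do not see the honest responses. With $t$ of them, the labels can be impossible to learn. With $t+1$ of them and enough tasks, the adversaries do not even affect the worst-case error exponent. They do have a computational cost when honest workers are weak. For binary labels and uniformly competent honest workers, we give a quasi-polynomial algorithm and a matching lower bound for statistical query algorithms.

## 2. Setup and problem formulation

There are $n$ workers and $m$ tasks $x_1,\dots,x_m$, with true labels $y=(y_1,\dots,y_m)$ from a finite or countable set $\mathcal Y$. Binary labels are written $\pm1$. The response of worker $j$ to task $i$ is $A_{ij}\in\mathcal Y$. We observe only the matrix $A$, and in Section 4.4 only part of it. A *labeling* is an element of $\mathcal Y^m$. We write $d$ for the Hamming distance and $\mathrm{err}(f)=d(f,y)/m$. Let $\mathcal F_{ij}$ be the $\sigma$-algebra generated by all tasks, all true labels and all entries of $A$ except $A_{ij}$.

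**Assumption A** (with parameters $t<n/2$ and $0<\tau\le\gamma<1$). There are an unknown set $H\subseteq[n]$ of $h=n-t$ *honest* workers and unknown *advantages* $\theta_{ij}=\theta_j(x_i,y_i)\in[0,1]$, $j\in H$, such that almost surely, for every task $i$:

- **(A1)** $\Pr[A_{ij}=y_i\mid\mathcal F_{ij}]-\Pr[A_{ij}=c\mid\mathcal F_{ij}]\ge\theta_{ij}$ for all $j\in H$ and $c\ne y_i$.
- **(A2)** The average of $\theta_{ij}$ over $j\in H$ is at least $\gamma$.
- **(A3)** The average of $\theta_{ij}$ over any $h-t$ honest workers is at least $\tau$.

Condition (A3) says that some competence is left when the $t$ best honest workers for a task are removed. If on each task at least $t+1$ honest workers have advantage $\theta$, we may take $\tau=\theta/(h-t)$ and $\gamma=(t+1)\theta/h$. We speak of the *uniform case* if $\theta_{ij}\ge\gamma$ for all $i$ and all $j\in H$. Then we may take $\tau=\gamma$, even if $n=2t+1$. Our algorithms are given $t$, $\gamma$ and $\tau$.

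In the model of Kleindessner & Awasthi, labels are binary, tasks are i.i.d., and responses are independent given the task. There (A1) just says that the conditional error probability of an honest worker is at most $(1-\theta_j(x,y))/2$. Their assumption is a special instance of the uniform case. As in their model, the other $t$ workers may know the tasks, the labels and $H$, and may coordinate freely. Condition (A1) does not in general survive if they can also read the honest responses.

We study three questions:

(i) When can the labels be recovered, and how accurately?

(ii) How many responses per task are needed?

(iii) How much computation is needed?

Throughout, $C$ is an absolute constant that may change between occurrences, and
$$I=-\tfrac12\log(1-\gamma^2)\ \ge\ \gamma^2/2 .$$

## 3. General outline of the approach

Agreement probabilities satisfy no useful equations under Assumption A, so we work with inequalities. Suppose that a labeling $f$ was computed without the responses of an honest worker $j$. By (A1), in expectation $j$ agrees with the truth at least as often as with $f$. The difference is at least the total advantage of $j$ on the tasks where $f$ is wrong.

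We therefore let every worker examine a list of candidate labelings, computed from the other workers' responses. No honest worker has much reason to object to a nearly correct labeling, so some labeling is accepted by $h$ workers. Conversely, any labeling accepted by $h$ workers is accepted by $h-t$ honest ones. By (A3), these workers together are competent on every task, so the labeling is nearly correct. We never need to identify the honest workers or their fields of expertise.

**Main result.** *Under Assumption A, for any number of classes, one can compute from the full matrix $A$ a labeling $\hat y$ with*
$$\mathbb E\,\mathrm{err}(\hat y)\le \frac{48h}{\tau}\,e^{-(h-3)I}+\frac{C\log(2mn/\gamma)}{\gamma^2\tau^2\,m}. \tag{1}$$
*The running time is polynomial for fixed $\gamma$. The exponent $hI$ cannot be improved even if $H$ is known, and (A3) cannot be dropped.*

This answers (i). For (ii) and (iii) we keep the idea of the examination and change how the candidates are produced.

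## 4. Details and analysis

Unless tasks are assumed to be i.i.d., we condition on the tasks and labels and treat them as fixed. We repeatedly use the following product rule. Take distinct entries of $A$ and a nonnegative variable $X_e$ for each of them, such that $X_e$ does not depend on the other chosen entries. If $\mathbb E[X_e\mid\mathcal F_e]\le u_e$ for constants $u_e$, then
$$\mathbb E\Big[\prod\nolimits_e X_e\ \Big|\ \text{the entries not chosen}\Big]\le\prod\nolimits_e u_e. \tag{2}$$
This follows by conditioning on one $\mathcal F_e$ after the other.

### 4.1. Producing candidate labelings

For $S\subseteq[n]$, let $\mathrm{plur}_S$ be the labeling given by the plurality vote of $S$, with ties broken by a fixed rule. Given nonempty lists $\mathcal L_1,\dots,\mathcal L_n$ of labelings, put
$$\Delta=\max_{j\in H}\ \min_{g\in\mathcal L_j}d(g,y).$$

**Lemma 1.** *Assume (A1) and (A2). Let $Q\subseteq[n]$ be a uniformly random set of a given size, let $\ell=|Q\cap H|$, and let $\mathcal L_j=\{\mathrm{plur}_S:S\subseteq Q\setminus\{j\}\}$. Then*
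$$\mathbb E[\Delta\mid\ell]\le 4m\max\{\ell,1\}\,e^{-(\ell-3)I}.$$

*Proof.* We may assume $\ell>3$. Let $G=Q\cap H$. Call task $i$ *safe* if, within $G$, the label $y_i$ gets at least two more votes than any other label. On a safe task, $\mathrm{plur}_{G\setminus\{j\}}$ is correct for every $j$. Hence $\Delta$ is at most the number of unsafe tasks.

If $i$ is unsafe, then some $l\in G$ has $A_{il}\ne y_i$ and $\sum_{j\in G\setminus\{l\}}D_j\le2$, where $D_j=\mathbb 1\{A_{ij}=y_i\}-\mathbb 1\{A_{ij}=A_{il}\}$. Let $\lambda=\operatorname{artanh}\gamma$. By convexity, $e^{-\lambda D_j}\le\cosh\lambda-D_j\sinh\lambda$. On the event $A_{il}\neq y_i$, (A1) therefore gives
$$\mathbb E[e^{-\lambda D_j}\mid\mathcal F_{ij}]\le u_j:=\cosh\lambda-\theta_{ij}\sinh\lambda .$$
By (A2), the average of the positive numbers $u_j$ over $H$ is at most $\cosh\lambda-\gamma\sinh\lambda=e^{-I}$.

Markov's inequality and (2) show that, given $G$, task $i$ is unsafe with probability at most $e^{2\lambda}\sum_{l\in G}\prod_{j\in G\setminus\{l\}}u_j$. Given $\ell$, the set $G$ is a uniform $\ell$-subset of $H$. By Maclaurin's inequality, the expectation of this bound is at most $e^{2\lambda}\ell e^{-(\ell-1)I}$. Finally, $e^{2\lambda}=(1+\gamma)^2e^{2I}\le4e^{2I}$. $\square$

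### 4.2. Choosing a candidate

Let $s_j(g)=|\{i:g_i=A_{ij}\}|$ and $\eta=\tau/4$. For any labeling $f$, define
$$\mathrm{cost}_j(f)=\min_{g\in\mathcal L_j}\ \max_{g'\in\mathcal L_j}\ \big[d(f,g)+s_j(g')-s_j(g)-\eta\,d(g,g')\big]. \tag{3}$$
Thus $f$ is cheap for worker $j$ if it is close to a candidate that fits the responses of $j$ about as well as any other candidate.

**Lemma 2.** *Assume (A1) and (A3). Suppose that each $\mathcal L_j$ has at most $N$ elements and is computed from the columns of $A$ other than column $j$, possibly using independent randomness. Let $\hat y$ minimize, over $f\in\bigcup_j\mathcal L_j$, the $h$-th smallest of $\mathrm{cost}_1(f),\dots,\mathrm{cost}_n(f)$. Then*
$$\mathbb E\,d(\hat y,y)\le\frac{12\,\mathbb E\Delta}{\tau}+\frac{8\log(1+nN)}{\tau^2}.$$

*Proof.* For $j\in H$ let $W_j(g)=s_j(y)-s_j(g)$ and $\Theta_j(g)=\sum_{i:g_i\ne y_i}\theta_{ij}$. Condition on the other columns and on the independent randomness, so that $\mathcal L_j$ is fixed. For $g\in\mathcal L_j$, the variable $W_j(g)$ is a sum of $d(g,y)$ terms in $[-1,1]$, with conditional means at least $\theta_{ij}$. Hoeffding's lemma and (2) give
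$$\mathbb E\exp\big(2\eta[\Theta_j(g)-W_j(g)-\eta\,d(g,y)]\big)\le1 .$$
Let $Z$ be the maximum of $0$ and of the expressions in square brackets, over all $j\in H$ and $g\in\mathcal L_j$. Then $\mathbb Ee^{2\eta Z}\le1+nN$, and so $\mathbb EZ\le2\log(1+nN)/\tau$. For all such $j$ and $g$,
$$\Theta_j(g)-\eta\,d(g,y)-Z\ \le\ W_j(g)\ \le\ d(g,y). \tag{4}$$
For $j\in H$ choose $g^j\in\mathcal L_j$ with $d(g^j,y)\le\Delta$.

*Some labeling is cheap for all honest workers.* Let $f$ be one of the labelings $g^l$, $l\in H$, and let $j\in H$. Take $g=g^j$ in (3). We have $d(f,g^j)\le2\Delta$. For every $g'\in\mathcal L_j$, (4) and $\Theta_j\ge0$ give
$$s_j(g')-s_j(g^j)=W_j(g^j)-W_j(g')\le\Delta+\eta\,d(g',y)+Z\le 2\Delta+\eta\,d(g^j,g')+Z.$$
Hence $\mathrm{cost}_j(f)\le4\Delta+Z$. It follows that $\mathrm{cost}_j(\hat y)\le4\Delta+Z$ for at least $h$ workers, and so for all $j$ in some $J\subseteq H$ with $|J|=h-t$.

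*A labeling that is cheap for $J$ is accurate.* Let $\Phi_j(g)=\sum_{i:g_i\ne y_i}(\theta_{ij}-2\eta)$. This function is $1$-Lipschitz with respect to $d$. For $j\in J$, let $g$ attain the minimum in $\mathrm{cost}_j(\hat y)$, and take $g'=g^j$. By (4) and $d(g,g^j)\le d(g,y)+\Delta$,
$$\mathrm{cost}_j(\hat y)\ge d(\hat y,g)+\Phi_j(g)-2\Delta-Z\ge\Phi_j(\hat y)-2\Delta-Z .$$
Thus $\Phi_j(\hat y)\le6\Delta+2Z$ for $j\in J$. Averaging over $J$ and using (A3) gives $(\tau/2)\,d(\hat y,y)\le6\Delta+2Z$. Now take expectations. $\square$

### 4.3. Algorithm and optimality

> **Algorithm 1**
>
> **Input:** the matrix $A$ and the parameters $t,\gamma,\tau$.
>
> 1. Set $b=\min\{n,\lceil C_0\gamma^{-2}\log(2m/\gamma)\rceil\}$, where $C_0$ is a large absolute constant. Draw a uniformly random set $Q$ of $b$ workers.
> 2. For each $j\in[n]$, set $\mathcal L_j=\{\mathrm{plur}_S:S\subseteq Q\setminus\{j\}\}$.
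> 3. Return the labeling in $\bigcup_j\mathcal L_j$ whose $(n-t)$-th smallest cost (3) is least.

**Theorem 1.** *Under Assumption A, the output of Algorithm 1 satisfies (1). The running time is $\mathrm{poly}(m,n)\cdot(2m/\gamma)^{O(1/\gamma^2)}$.*

*Proof.* If $b=n$, Lemma 1 gives $\mathbb E\Delta\le4mhe^{-(h-3)I}$. Suppose that $b<n$. Since $h>n/2$, Hoeffding's inequality for sampling without replacement gives $\Pr[\ell<b/4]\le e^{-b/8}$. For $C_0$ large enough, Lemma 1 then yields
$$\mathbb E\Delta\le m\big(e^{-b/8}+4be^{-b\gamma^2/16}\big)\le1 .$$
In both cases, apply Lemma 2 with $N=2^b$. The running time is polynomial in $m$, $n$ and $2^b$. $\square$

The next proposition shows in which sense Theorem 1 is optimal. Its proof, and those of the remaining theorems, are in the Appendix.

**Proposition 1.** *Let the labels be binary, let $t<n/2$, and let $\hat y$ be any estimator.*

*(a) Some instance of the uniform case has $\mathbb E\,\mathrm{err}(\hat y)\ge\frac{1-\gamma}{2h+2}e^{-hI}$, even if the estimator knows $H$.*

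*(b) Some instance satisfying (A1), in which $t$ honest workers are correct on every task, has $\mathbb E\,\mathrm{err}(\hat y)\ge1/2$.*

*(c) If $n=2t+1$ and $\gamma\le1/2$, some instance of the uniform case has $\mathbb E\,\mathrm{err}(\hat y)\ge\frac15\min\{1,1/(8\gamma^2m)\}$.*

By (a), if $\gamma$ is fixed, $\tau\ge e^{-o(h)}$ and $m\ge e^{hI}$, then the minimax error under Assumption A is $e^{-(1+o(1))hI}$. This holds for every $t<n/2$. By (b), the threshold of $t+1$ competent honest workers is sharp. By (c), for fixed $\gamma=\tau\le 1/2$ and $n=2t+1$, the second term of (1) is optimal up to its logarithm.

We can also estimate the unconditional error probabilities $\varepsilon_j$ of all workers, including the adversaries. Suppose that the tasks, together with their labels and responses, are i.i.d., and let $\hat\varepsilon_j=1-s_j(\hat y)/m$. The triangle inequality and Hoeffding's maximal inequality give
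$$\mathbb E\max_{j\in[n]}|\hat\varepsilon_j-\varepsilon_j|\le\mathbb E\,\mathrm{err}(\hat y)+\sqrt{\log(2n)/(2m)} .$$
This is the parametric rate, up to a bias that is exponentially small in $h$.

In contrast to the one-coin setting, some bias is unavoidable for fixed $n$. To see this, let all binary responses to a task be i.i.d. with a task-dependent mean $\mu$, where $|\mu|\in[\gamma,1]$ and the label is $\operatorname{sign}\mu$. The law of the responses depends only on the first $n$ moments of $\mu$, while $\varepsilon_j=(1-\mathbb E|\mu|)/2$. The functions $1,\mu,\dots,\mu^n,|\mu|$ are linearly independent on this range. Hence there are two laws of $\mu$ with the same first $n$ moments and different values of $\varepsilon_j$.

### 4.4. Sparse assignments

Now suppose that each task is given to only $r$ workers. They are drawn uniformly with replacement, independently across tasks and independently of the tasks, the labels and $A$. We observe only the corresponding entries.

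**Theorem 2.** *Let the labels be binary, let the tasks with their labels and responses be i.i.d., and let Assumption A hold. For $r\ge2$ and $\varepsilon\in(0,1)$ there is a constant $K=K(r,\tau,\varepsilon)$ with the following property. If $n\ge K$ and $m\ge Kn\log n$, one can compute in time $K\cdot\mathrm{poly}(m,n)$ a labeling with*
$$\mathbb E\,\mathrm{err}(\hat y)\le\frac2\tau\,e^{-(r-1)\gamma^2/4}+\varepsilon .$$

Thus $O(\gamma^{-2}\log(1/(\tau\varepsilon)))$ responses per task suffice for error $O(\varepsilon)$, without adaptivity. For $\varepsilon\le\tau$, this is the order that is needed in the one-coin model with no adversaries (Karger et al., 2014). For fixed $r$, $\tau$ and $\varepsilon$, a worker needs to answer only $O(\log n)$ tasks on average. The constant $K$ is large: our proof gives $\exp(\mathrm{poly}(r,1/\tau,1/\varepsilon))$.

### 4.5. The computational cost of weak workers

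The running time of Algorithm 1 is exponential in $1/\gamma^2$. In the uniform case, semidefinite programming produces much shorter lists.

**Theorem 3.** *Consider the uniform case with binary labels and a full matrix $A$. For integers $k\ge1$ and $2k\le b\le n$, one can compute in time $\mathrm{poly}(m,n)\cdot(b/k)^{O(k)}$ a labeling with*
$$\mathbb E\,\mathrm{err}(\hat y)\le\frac1\gamma\Big(\frac{Ck}{b\gamma^2}\Big)^k+\frac{(C/\gamma)^{2k+1}}{\sqrt m}+\frac{Ck\log(2n)}{\gamma^2m}.$$

With $k=1$ and $b=n$, we reach error $\varepsilon$ with fully polynomial time and number of tasks once $n\ge C/(\gamma^3\varepsilon)$. For $\varepsilon\le\gamma\le1/2$, however, the statistically optimal crowd size is only of order $\gamma^{-2}\log(1/\varepsilon)$. There we take $k\asymp\log(1/\varepsilon)$ and $b\asymp k/\gamma^2$. The time and the number of tasks become $(1/\gamma)^{O(\log(1/\varepsilon))}$.

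We match this bound in the statistical query model (Kearns, 1998). Let $a\in\{\pm1\}^n$ be the response vector of a random task. An algorithm may submit functions $f:\{\pm1\}^n\to[-1,1]$ and receives $\mathbb Ef(a)$ up to an additive tolerance. It must output a rule that predicts the label from $a$.

**Theorem 4.** *Let $\alpha\in(0,1/2)$ be rational and let $C_1>0$. There is $c>0$ such that for all $0<\varepsilon\le\gamma\le c$ the following holds for some $n$ with*
$$C_1\gamma^{-2}\log(1/\varepsilon)\le n\le c^{-1}\gamma^{-2}\log(1/\varepsilon).$$
*Consider any algorithm that makes at most $T=(1/\gamma)^{c\log(1/\varepsilon)}$ statistical queries of tolerance $1/T$. There is an instance of the uniform case, with $t=\alpha n$, on which the algorithm's rule has error greater than $\varepsilon$ with probability at least $1/2$. This instance has i.i.d. tasks, balanced binary labels, and responses that are independent given the task.*

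For large $C_1$, Theorem 1 labels the same instances to error $\varepsilon$ from $\mathrm{poly}(1/\gamma,1/\varepsilon)$ tasks. The obstacle is therefore computational. It arises with one percent of adversaries, and with honest workers who all have the same accuracy on any given task.

## 5. Related work

For the Dawid–Skene model, Gao et al. (2016) determined the exact error exponent, and Karger et al. (2014) found the optimal budget in the one-coin case. Task-dependent workers were studied by Khetan & Oh (2016), Shah et al. (2016) and Kim et al. (2021). These works make structural assumptions and do not allow an arbitrary coalition.

Kleindessner & Awasthi (2018) is our starting point. Ma & Olshevsky (2020) extended their setting to sparse assignments. On random graphs of logarithmic degree, their guarantee tolerates a fraction of adversaries of order $1/\log\log n$. Traganitis & Giannakis (2021) detect adversaries in the general Dawid–Skene model. In all three works, the behavior of an honest worker depends on the task only through its label.

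Another line of work tolerates even a dishonest majority by using trusted answers (Steinhardt et al., 2016; Awasthi et al., 2017; Meister & Valiant, 2018). The closest model to ours is that of Zeng & Shen (2021), whose honest workers correspond to our binary uniform case. Their guarantee for PAC learning uses a trusted oracle and needs a noise rate below one sixteenth of the honest fraction.

Several of our tools are borrowed.

- Lemma 2 combines fast rates under bounded noise (Massart & Nédélec, 2006) with selection by majority (see Hsu & Sabato, 2016). Testing against a held-out noisy report is familiar from peer prediction (Miller et al., 2005) and from self-supervised denoising (Batson & Royer, 2019).
- The net in Theorem 2 is a form of weak regularity (Frieze & Kannan, 1999).
- Theorem 3 adapts sum-of-squares moment methods (Hopkins & Li, 2018; Kothari et al., 2018). Its minimum-norm step comes from Karmalkar et al. (2019) and Raghavendra & Yau (2020).
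- Theorem 4 uses moment matching along a hidden direction, due to Diakonikolas et al. (2017). Diakonikolas & Kane (2022) proved a related lower bound for halfspaces with Massart noise. Our instances must in addition be realized by independent honest workers.

## 6. Discussion

We have shown that resistance to a colluding minority does not require the Dawid–Skene model. If honest workers are never worse than guessing and their responses are hidden from the adversaries, it is enough that the competent ones outnumber the adversaries on each task.

Several questions remain. We have not determined the optimal dependence of (1) on $\tau$, and our exponent is a worst-case one that does not exploit unusually good workers. Theorem 3 covers only the uniform case, and specialists may make the problem computationally harder. Theorem 4 concerns statistical query algorithms only, so a reduction from a standard hardness assumption would be valuable. Finally, our results are theoretical, and a practical version of the examination step remains to be developed.

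## Appendix: Proofs

### Proof of Proposition 1

(a) Let the labels be independent fair signs. Let the adversaries toss fair coins, and let each honest response be correct independently with probability $p=(1+\gamma)/2$. The Bayes error is half the overlap of the two conditional laws of the number of honest votes for $+1$. It is therefore at least
$$\frac12\binom h{\lfloor h/2\rfloor}p^{\lfloor h/2\rfloor}(1-p)^{\lceil h/2\rceil}\ge\frac{(4p(1-p))^{h/2}}{2h+2}\sqrt{\frac{1-p}p}\ge\frac{1-\gamma}{2h+2}e^{-hI}.$$

(b) Fix $z\in\{\pm1\}^m$. One group of $t$ workers reports $z$, a second group of $t$ workers reports $-z$, and the others toss fair coins. This is a valid instance with truth $z$ if the second group is adversarial, and with truth $-z$ if the first is. The law of $A$ is the same in both instances, so the two expected errors sum to one.

(c) Let $k=\min\{m,\lfloor1/(4\gamma^2)\rfloor\}$, and let $z,z'$ be labelings at distance $k$. One group of $t$ workers reports $z$, and another reports $z'$. The truth is $z$ or $z'$, and the last worker follows the one-coin model with advantage $\gamma$. The Kullback–Leibler divergence between the two laws of $A$ is
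$$k\gamma\log\tfrac{1+\gamma}{1-\gamma}\le2.2\,k\gamma^2\le0.55 .$$
By Pinsker's inequality, their total variation distance is below $0.6$. In one of the two instances, the expected number of mistakes is thus at least $k(1-0.6)/2=k/5$. Finally, $k\ge\min\{m,1/(8\gamma^2)\}$. $\square$

### Proof of Theorem 2

Let $\eta\in(0,1/4)$ be small in terms of $r,\tau,\varepsilon$. Let $K$ be large in terms of $\eta$ and $r$, so that in particular $r^2/n\le\eta$. For a generic task, write $y$ for its label, $a\in\{\pm1\}^n$ for its row of $A$, $\theta_j$ for the advantages, and $J_1,\dots,J_r$ for the assigned workers.

For $w\in[0,1]^n$ we define a randomized prediction $\psi_w$. It keeps each response $a_{J_s}$, $s<r$, with probability $w_{J_s}$, and takes the majority of the kept responses, breaking ties by a coin. Let $R(w)=\Pr[\psi_w\ne y]$.

Define $u_j$ for $j\in H$ as in Lemma 1, and set $u_j=1$ for $j\notin H$. If $J_1,\dots,J_{r-1}$ are distinct, Markov's inequality and (2) bound the conditional error of $\psi_{1_H}$ by $\prod_{s<r}u_{J_s}$. Hence
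$$R(1_H)\le\big(1-\tfrac hn(1-e^{-I})\big)^{r-1}+r^2/n\le e^{-(r-1)\gamma^2/4}+\eta .$$

*Step 1: a short list.* Let $\Sigma=(\mathbf 1\mathbf 1^\top+\mathbb E\,aa^\top)/n$. It is positive semidefinite with trace $2$. Given $(y,a)$, each slot independently contributes a kept vote $\pm1$ with probability $\langle w,\mathbf 1\pm a\rangle/(2n)$. For $z=w-1_H$, coupling the slots gives
$$R(w)-R(1_H)\le\frac rn\,\mathbb E\max\{|\langle z,\mathbf 1\rangle|,|\langle z,a\rangle|\}\le r\sqrt{z^\top\Sigma z/n}. \tag{5}$$

Let $\hat\Sigma$ be $\mathbf 1\mathbf 1^\top/n$ plus the average, over the first $m_1=\lceil\eta m\rceil$ tasks, of
$$Y=\tfrac n2\,a_{J_1}a_{J_2}\big(e_{J_1}e_{J_2}^\top+e_{J_2}e_{J_1}^\top\big).$$
We have $\mathbb EY=\mathbb E\,aa^\top/n$, $\|Y\|\le n$ and $\|\mathbb EY^2\|\le n$. The matrix Bernstein inequality (Tropp, 2012) gives
$$\Pr[\|\hat\Sigma-\Sigma\|>\eta]\le2n\exp(-m_1\eta^2/(4n))\le\eta .$$
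Assume from now on that $\|\hat\Sigma-\Sigma\|\le\eta$. Let $\Pi$ be the projection onto the eigenvectors of $\hat\Sigma$ with eigenvalue above $2\eta$. Its rank is at most $2/\eta$. (The algorithm returns an arbitrary labeling if it finds a larger rank.)

Take a $\frac12\sqrt{\eta n}$-net, of size $(C/\eta)^{C/\eta}$, of the ball of radius $\sqrt n$ in the range of $\Pi$. For each net point, find by convex programming a $w\in[0,1]^n$ with $\Pi w$ closest to it. Let $\mathcal W$ be the resulting list. Some $w^*\in\mathcal W$ satisfies $\|\Pi z\|^2\le\eta n$ for $z=w^*-1_H$. As $\|z\|^2\le n$ and $\|\hat\Sigma\|\le3$,
$$z^\top\Sigma z\le\eta n+3\|\Pi z\|^2+2\eta n\le6\eta n .$$
By (5), $R^*:=R(w^*)\le R(1_H)+r\sqrt{6\eta}$.

*Step 2: selection.* On the remaining tasks, estimate $\mathbb E[a_j\psi_w]$ by its empirical mean $\hat c_j(w)$ over the tasks with $J_r=j$. By the Chernoff and Hoeffding bounds, the following hold together with probability at least $1-\eta$:

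- every worker has at least $m/(4n)$ such tasks;
- all the estimates $\hat c_j(w)$, for $j\in[n]$ and $w\in\mathcal W$, are accurate to within $\eta$;
- every $\psi_w$, $w\in\mathcal W$, has empirical error at most $R(w)+\eta$ on the remaining tasks.

Put $\rho_j(w)=\frac12(\max_{w'\in\mathcal W}\hat c_j(w')-\hat c_j(w))$. Let $\hat w\in\mathcal W$ minimize the $h$-th smallest of the $\rho_j(w)$, and output the predictions of $\psi_{\hat w}$.

We have $\mathbb E[a_j\psi_w]=\mathbb E[a_jy]-2\ell_j(w)$, where $\ell_j(w)=\mathbb E[a_jy\,\mathbb 1\{\psi_w\ne y\}]$. So $\rho_j(w)$ is within $\eta$ of $\ell_j(w)-\min_{w'\in\mathcal W}\ell_j(w')$. The prediction $\psi_w$ does not use $a_j$ unless $j\in\{J_1,\dots,J_{r-1}\}$, which has probability at most $r/n\le\eta/2$. For $j\in H$, (A1) thus gives
$$\mathbb E[\theta_j\mathbb 1\{\psi_w\ne y\}]-\eta\le\ell_j(w)\le R(w).$$
In particular, $\rho_j(w^*)\le R^*+2\eta$ for all $j\in H$. Hence at least $h-t$ honest workers have $\rho_j(\hat w)\le R^*+2\eta$, and for them $\ell_j(\hat w)\le2R^*+3\eta$. Averaging over $h-t$ of them and using (A3) yields $\tau R(\hat w)\le2R^*+4\eta$.

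Accounting for the first $m_1$ tasks and for the two failure events,
$$\mathbb E\,\mathrm{err}(\hat y)\le(2R^*+4\eta)/\tau+5\eta .$$
The claim follows for small enough $\eta$. $\square$

### Proof of Theorem 3

We construct lists and apply Lemma 2 with $\tau=\gamma$. Partition $[n]$ into blocks with sizes in $[b,2b]$. For a vector $z$ and a sequence of indices $\beta=(\beta_1,\dots,\beta_{2k})$, write $z_\beta=\prod_sz_{\beta_s}$.

*Step 1: the program.* Fix a worker $j$, a block, and a power of two $\Lambda\in[1,2(4b)^{2k}]$. Let $Q$ be the block with $j$ removed, and let $q=|Q|\ge b/2$. We use indeterminates $(w_l,v_l)_{l\in Q}$, and for $i\in[m]$ and $\sigma\in\{\pm1\}$ we put
$$z^{i\sigma}_l=(\gamma-\sigma A_{il})w_l+2v_l .$$
The unknowns are linear functionals $L_{i\sigma}$ on the polynomials in $(w,v)$ of degree at most $2k$, and a linear functional $M$ on those in $w$ alone. We minimize $\sum_lM(w_l)^2$ subject to:

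- **(P1)** $L_{i\sigma}(p^2)\ge0$ whenever $\deg p\le k$, and $L_{i\sigma}$ maps every monomial into $[0,1]$.
- **(P2)** $L_{i,+1}+L_{i,-1}=M$ on polynomials in $w$, for every $i$. Also $M(1)=1$ and $\sum_lM(w_l)\ge q/2$.
- **(P3)** $\sum_{\beta\in Q^{2k}}\big|\frac1m\sum_{i,\sigma}L_{i\sigma}(z^{i\sigma}_\beta)\big|\le\Lambda$.

After merging sequences $\beta$ that are permutations of each other, this is a semidefinite program of size $m(b/k)^{O(k)}$ with bounded variables. As is customary, we neglect the exponentially small numerical error of its solution.

If the program is feasible, we add to $\mathcal L_j$, for each $\beta\in Q^{2k}$, the labeling
$$f^\beta_i=\arg\max_\sigma L_{i\sigma}(w_\beta).$$
We do this for all blocks and all $\Lambda$, and add a constant labeling so that no list is empty. The list $\mathcal L_j$ does not use column $j$, and $\log(1+nN)\le Ck\log(2n)$.

*Step 2: feasibility.* Reveal the honest entries one at a time. By (A1), each is correct with conditional probability at least $(1+\gamma)/2$. Thinning the correct entries with auxiliary randomness, we obtain i.i.d. signs $B_{il}\le y_iA_{il}$, $l\in H$, of mean $\gamma$. Let $\xi^i_l=\gamma-B_{il}$.

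Some block has a strict honest majority. Let $G_0$ be its set of honest workers, and let
$$\Lambda_0=\sum_{\beta\in G_0^{2k}}\Big|\frac1m\sum_i\xi^i_\beta\Big|\le(4b)^{2k}.$$
If some index occurs exactly once in $\beta$, then $\xi^i_\beta$ has mean zero, and the corresponding term has expectation at most $4^k/\sqrt m$. There are at most $\binom{2b}kk^{2k}\le(2ebk)^k$ other sequences. Therefore
$$\mathbb E\Lambda_0\le(8ebk)^k+(4b)^{2k}/\sqrt m. \tag{6}$$

Fix $j\in H$. Consider the program for this block, with $\Lambda_0\le\Lambda\le2\Lambda_0+1$. The set $G=G_0\setminus\{j\}$ has at least $q/2$ elements. Let $L_{i,-y_i}=0$, and let $L_{i,y_i}$ be evaluation at
$$w_l=1_G(l),\qquad v_l=\begin{cases}(y_iA_{il}-B_{il})/2,&l\in G,\\0,&l\notin G.\end{cases}$$
All these values lie in $\{0,1\}$. At this point $z^{i,y_i}_l$ equals $\xi^i_l$ for $l\in G$ and $0$ otherwise. So (P1)–(P3) hold.

*Step 3: rounding.* Now let $(L,M)$ be the optimal solution. Put $\mu_l=M(w_l)$ and $\omega=\sum_{l\in G}w_l$. The feasible set is convex, so comparison with the solution of Step 2 gives $\langle\mu,1_G-\mu\rangle\ge0$. Hence $M(\omega)\ge\|\mu\|^2\ge q/4\ge b/8$. The univariate polynomial $s^{2k}$ minus its tangent at $s=M(\omega)$ is nonnegative, hence a sum of squares. It follows that
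$$\sum_{\beta\in G^{2k}}M(w_\beta)=M(\omega^{2k})\ge(b/8)^{2k}. \tag{7}$$

Let $\zeta^{i\sigma}=\sum_{l\in G}z^{i\sigma}_l$ and $\nu^i=\sum_{l\in G}\xi^i_lw_l$. For the wrong label $\sigma=-y_i$,
$$\zeta^{i\sigma}+\nu^i=2\gamma\omega+\sum_{l\in G}\big[(y_iA_{il}-B_{il})w_l+2v_l\big],$$
and all coefficients on the right are nonnegative. Moreover, the nonnegative binary form $2^{2k-1}(s^{2k}+u^{2k})-(s+u)^{2k}$ is a sum of squares. For $\sigma=-y_i$, the two parts of (P1) therefore give
$$(2\gamma)^{2k}L_{i\sigma}(\omega^{2k})\le L_{i\sigma}\big((\zeta^{i\sigma}+\nu^i)^{2k}\big)\le2^{2k-1}L_{i\sigma}\big((\zeta^{i\sigma})^{2k}+(\nu^i)^{2k}\big).$$
Add to the right side the corresponding nonnegative term for $\sigma=y_i$, and average over $i$. The terms in $\zeta$ average to at most $\Lambda$, by (P3). The terms in $\nu$ average to at most $2\Lambda_0$, by (P2) and $0\le M(w_\beta)\le2$.

If $f^\beta_i\ne y_i$, then $M(w_\beta)\le2L_{i,-y_i}(w_\beta)$. Consequently,
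$$\sum_{\beta\in G^{2k}}M(w_\beta)\,\mathrm{err}(f^\beta)\le\frac2m\sum_iL_{i,-y_i}(\omega^{2k})\le\gamma^{-2k}(\Lambda+2\Lambda_0).$$
By (7), some $f^\beta\in\mathcal L_j$ has error at most $(4\Lambda_0+1)(8/(\gamma b))^{2k}$. This bound does not depend on $j$. By (6),
$$\mathbb E\Delta/m\le\big(Ck/(b\gamma^2)\big)^k+(C/\gamma)^{2k}/\sqrt m ,$$
and Lemma 2 completes the proof. $\square$

### Proof of Theorem 4

The responses will be the signs of a vector $X\in\mathbb R^n$. On a fraction $\delta$ of the tasks, the adversaries reverse the majority vote. On the other tasks they compensate, so that $H$ leaves no trace in low-order moments.

*Step 1: parameters.* Let $u=\sqrt{1-\alpha}$ and $v=\sqrt\alpha$, and let $\kappa\ge9$ be a constant. Put $\ell_0=\log(1000\sqrt\kappa/v)$ and $k=\lfloor\log(1/(2\varepsilon))/\ell_0\rfloor$, and set
$$R=\sqrt{\kappa k},\qquad B=5R/v,\qquad\delta=\Big(\frac{\sqrt k}{200B}\Big)^k=e^{-\ell_0k}\ge2\varepsilon .$$
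Let $n$ be the largest integer with $\alpha n\in\mathbb N$ and $n\le R^2/(4\gamma^2)$. For small $c$ we have $k\ge\log(1/\varepsilon)/(2\ell_0)\ge1$ and $n\ge\kappa k/(8\gamma^2)$. Since $\kappa/\ell_0\to\infty$ as $\kappa\to\infty$, we can fix $\kappa$ so that $n$ lies in the stated range. Below, $\gamma$ is always assumed to be small in terms of $\alpha$ and $\kappa$. It suffices to prove the theorem with $T=\gamma^{-k/10}$.

*Step 2: workers.* For $H\subseteq[n]$ of size $h=(1-\alpha)n$, define the unit vectors
$$e_1=1_H/\sqrt h,\quad e_2=1_{H^c}/\sqrt t,\quad e_0=ue_1+ve_2=\mathbf 1/\sqrt n,\quad d_H=ve_1-ue_2 .$$
Given a law $\pi$ of $(S_0,V_0)\in\mathbb R^2$, let
$$X=S_0e_0+V_0d_H+\xi,$$
where $\xi$ is an independent standard Gaussian vector in $e_2^\perp$. The task is $x=(S_0,V_0,\xi_{H^c})$, its label is $\operatorname{sign}(uS_0+vV_0)$, and worker $j$ reports $\operatorname{sign}X_j$.

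The adversaries' responses are functions of $x$. Given $x$, the honest $X_j$ are independent normal variables with variance $1$ and mean $(uS_0+vV_0)/\sqrt h$. Suppose that
$$|uS_0+vV_0|\ge uR\quad\text{almost surely}. \tag{8}$$
Then this mean has absolute value at least $R/\sqrt n\ge2\gamma$. So every honest worker has advantage at least $\gamma$ on every task.

To balance the labels, we finally multiply the label and all responses by an independent fair sign, which becomes part of $x$. Averaging over this sign turns a query into a function of $X$ bounded by $1$. It turns a rule into a function $\psi(X)\in[0,1]$, the probability of predicting $-1$ for the label before multiplication. From now on we work with these functions and omit the sign.

*Step 3: the law $\pi$.* Let $\pi_0$ be the law of $(U+vg',-ug')$, where $U$ is uniform on $[R,5R]$ and $g'$ is an independent standard normal. Under $\pi_0$ we have $uS_0+vV_0=uU\ge uR$, and $X$ is $Ue_0$ plus a standard Gaussian vector in $\mathbb R^n$. This law $P_0$ of $X$ does not depend on $H$.

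Let $\varphi$ be the standard normal density. On the rectangle $[2R,4R]\times[-\sqrt k,\sqrt k]$, the density of $\pi_0$ is $\varphi(V_0/u)/(4Ru)\ge e^{-k}/(11R)$.

Let $\pi_1$ be the law under which $S_0$ is uniform on $[2R,4R]$ and $V_0=-B$. Under $\pi_1$ we have $uS_0+vV_0\le-R$.

For $\vartheta\in(0,1)$, consider the nodes $(l-\vartheta)/\sqrt k$, $l=0,\dots,k$. Give each node the value at $-B$ of its Lagrange basis polynomial as its weight. The absolute value of this weight is at most
$$\frac{(2B\sqrt k)^k}{l!\,(k-l)!}\le\Big(\frac{4eB}{\sqrt k}\Big)^k .$$
Averaging over uniform $\vartheta$ yields a signed measure $\nu$ on $[-\sqrt k,\sqrt k]$ with $\int p\,d\nu=p(-B)$ whenever $\deg p\le k$. Its density is at most $\sqrt k\,(4eB/\sqrt k)^k$ in absolute value.

Let $\pi_2=\mathrm{Unif}[2R,4R]\otimes\nu$. The density of $\delta|\pi_2|$ is at most $\sqrt k\,(e/50)^k/(2R)\le e^{-k}/(11R)$, so $\delta|\pi_2|\le\pi_0$. Therefore
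$$\pi=(\pi_0-\delta\pi_2)+\delta\pi_1$$
is a probability measure that satisfies (8). The label is $-1$ exactly on the component $\delta\pi_1$. Let $P_H$ be the resulting law of $X$.

*Step 4: densities.* Let $S=\langle X,e_0\rangle=S_0+ug$ and $V=\langle X,d_H\rangle=V_0+vg$, where $g=\langle\xi,e_1\rangle$ is standard normal. The rest of $X$ is an independent standard Gaussian vector, whatever the law of $(S_0,V_0)$. Under $P_0$, the variable $V$ is standard normal and independent of $S$, whose density we call $p_0$.

The measures induced by $\pi_1$ and $\pi_2$ therefore have densities $D_H=D(S,V)$ and $D'(S,V)$ with respect to $P_0$, and $|\delta D'|\le1$. The density of $P_H$ is $1+F_H$, where $F_H=F(S,V)$ and $F=\delta(D-D')$. Norms and inner products of functions are taken in $L^2(P_0)$.

For $S_0\in[2R,4R]$ we have
$$p_0(S_0+ug)\ge\frac1{4R}\int_{-1}^1\varphi(ug-s)\,ds\ge\frac{\varphi(ug)}{4R}.$$
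Under $\pi_1$, the density of $(S,V)$ at the sampled point is $\varphi(g)/(2Rv)$. Hence, under $\pi_1$,
$$D\le\frac{2\varphi(g)}{v\,\varphi(ug)\,\varphi(vg-B)}\le\frac6v\,e^{B^2/2-vBg}.$$
Writing $\mathbb E_1$ for expectation under $\pi_1$, we get $\|D\|^2=\mathbb E_1D\le(6/v)e^{B^2}$. As $B^2=25\kappa k/\alpha$, there is $K=K(\alpha,\kappa)$ such that $\|D\|^2\le K^k$ and $\|F\|^2\le K^k$.

Let $\chi_s$ be the orthonormal Hermite polynomials. Expand $F=\sum_sF_s(S)\chi_s(V)$, and expand $D$ in the same way. For two sets $H,H'$ with $\rho=\langle d_H,d_{H'}\rangle$,
$$\langle F_H,F_{H'}\rangle=\sum_s\rho^s\|F_s\|^2,\qquad\langle D_H,D_{H'}\rangle=\sum_s\rho^s\|D_s\|^2. \tag{9}$$
Given $S_0$ and $g$, the variable $\chi_s(V)$ is a polynomial of degree $s$ in $V_0$. By the choice of $\nu$, it follows that $F_s=0$ for $s\le k$.

Now let $H,H'$ be independent and uniformly random. Then $\rho=(|H\cap H'|-h^2/n)/(n\alpha(1-\alpha))$, and Hoeffding's inequality gives
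$$\Pr[|\rho|>z]\le2e^{-\alpha^2nz^2}. \tag{10}$$

*Step 5: queries reveal little.* By (9), (10) and $k/n\le\gamma^2$,
$$\mathbb E|\langle F_H,F_{H'}\rangle|\le K^k\,\mathbb E|\rho|^k\le(CK\gamma/\alpha)^k\le\gamma^{k/2}.$$
Let $|f|\le1$ be fixed, and put $\sigma_H=\operatorname{sign}\langle F_H,f\rangle$. Then
$$\mathbb E_H\big|\mathbb E_{P_H}f-\mathbb E_{P_0}f\big|=\big\langle\mathbb E_H[\sigma_HF_H],f\big\rangle\le\big\|\mathbb E_H[\sigma_HF_H]\big\|\le\gamma^{k/4}. \tag{11}$$

*Step 6: reversed tasks do not stand out.* We claim that
$$\|\mathbb E_HD_H\|^2=\mathbb E\langle D_H,D_{H'}\rangle\le5e^k. \tag{12}$$
The density $p_1$ of $S$ under $\pi_1$ satisfies $p_1\le(2/u)p_0\le3p_0$. Since $D_s=(p_1/p_0)\,\mathbb E_1[\chi_s(V)\mid S]$, we get $\|D_s\|^2\le3\,\mathbb E_1\chi_s(V)^2$.

Let $\eta=k/(2B^2)=\alpha/(50\kappa)$. Mehler's formula states that
$$\sum_s\eta^s\chi_s(V)^2=(1-\eta^2)^{-1/2}e^{\eta V^2/(1+\eta)}.$$
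Under $\pi_1$ we have $V^2\le2B^2+2g^2$. For $|\rho|\le\eta$, (9) therefore gives
$$\langle D_H,D_{H'}\rangle\le3(1-\eta^2)^{-1/2}(1-4\eta)^{-1/2}e^{2\eta B^2}\le4e^k .$$
By (10), the event $|\rho|>\eta$ contributes at most $2e^{-\alpha^2\eta^2n}K^k$. This is at most $1$, because $n\ge k/\gamma^2$. This proves (12).

*Step 7: conclusion.* Fix the coins of the algorithm, and answer every query by its expectation under $P_0$. This produces at most $T$ queries and an output $\psi$, none of which depends on $H$.

Call $H$ *typical* if each of these functions, including $\psi$, has expectations under $P_H$ and $P_0$ that differ by at most $1/T$. By (11) and Markov's inequality, $H$ is atypical with probability at most $2T^2\gamma^{k/4}=2\gamma^{k/20}\le1/4$. On the instance $H$, let the oracle give the $P_0$-answer whenever that answer is valid. For typical $H$, the algorithm then outputs $\psi$.

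Suppose that $H$ is typical and that $\psi$ has error at most $\delta/2$ on it. Then $\langle D_H,\psi\rangle\ge1/2$ and $\mathbb E_{P_H}\psi\le3\delta/2$. Since $1/T\le\delta$, we also have $\|\psi\|^2\le\mathbb E_{P_0}\psi\le3\delta$. If such $H$ had probability at least $1/4$, then (12) would give
$$\frac18\le\langle\mathbb E_HD_H,\psi\rangle\le\sqrt{15\,e^k\delta}\le\sqrt{15\,(e/3000)^k}<\frac18,$$
a contradiction.

Hence, over $H$ and the coins, the error exceeds $\delta/2\ge\varepsilon$ with probability at least $1/2$. The same then holds for some fixed $H$. $\square$
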